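# A Nearly Optimal Apobayesian Algorithm for Every Concept Class on a Finite Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

An apobayesian algorithm is a Bayesian on-line learner that forgets every trial in which it predicts correctly. We show that, with a suitable prior, this recipe comes within a logarithmic factor of the best possible mistake bound for every two-category concept class on a finite instance space. If the class has Littlestone dimension $d\ge1$, there is a prior over labelings for which the algorithm makes fewer than $4d\log_2(8d)$ mistakes on noise-free data. A second prior gives $O(d\log(2d)+k)$ mistakes when $k$ labels are corrupted, without knowledge of $k$. Neither bound depends on the size of the class, the size of the instance space, or the number of trials. The priors depend on the class and give weight to labelings outside it, and we make no claim about running time. The proof builds a measure with negative weights and then finds a true prior that makes the same predictions. If the prior may also model how instances are generated, the optimal noise-free bound $d$ is attained exactly.

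## 1 Introduction

On-line learning proceeds in trials. In each trial the learner sees an instance, predicts its label, and is then told the label. A Bayesian learner predicts from a posterior distribution, which it revises after every trial. Littlestone and Mesterharm [LM96] studied what happens when the revision is carried out only after mistakes, and they called the resulting algorithms *apobayesian*. For one symmetric prior they obtained an algorithm that competes with Winnow on linearly separable data. They asked what other algorithms arise in this way, how far their relative entropy analysis extends, and what happens without symmetry.

We take up the first question in its widest form: which concept classes can be learned well by some apobayesian algorithm? The standard of comparison is the Littlestone dimension $d$ of the class. It equals the smallest mistake bound of any deterministic learner on noise-free data [Lit88]. If up to $k$ labels may be corrupted, the smallest bound is $\Theta(d+k)$ [LW94, FHMM23]. The algorithms that achieve these bounds search game trees and bear no evident relation to Bayes' rule.

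Our answer is that every class on a finite instance space can be learned almost optimally. We use the simplest Bayesian model, in which an unknown labeling is drawn from a prior and observed through independent label noise. Its apobayesian variant is the Weighted Majority algorithm [LW94], with the prior supplying the initial weights. We show that these weights can be chosen to give $O(d\log(2d)+k)$ mistakes for all $k$ at once. This is within a factor $O(\log(2d))$ of optimal, and within a constant factor when $k\ge d\log(2d)$. The weights are spread over all labelings, and computing them may be very expensive.

The usual analysis needs a prior that gives substantial weight to each target, or to labelings resembling it. Such a prior need not exist, even for $d=2$. We get around this with two observations. First, every class has a *signed* measure that behaves like a probability distribution on any $m$ instances and gives mass at least $(m+d)^{-O(d)}$ to every realizable sample of at most $m$ examples. Second, a large multiple of the uniform distribution can be added to this measure without changing any prediction on a new instance. That removes the negative weights. Forgetting keeps the number of recorded examples small enough for the first observation to apply.

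Several lines of earlier work are close to ours. The uniform prior on a class $H$ gives the bound $O(\log|H|+k)$ [Lit88, LW94], which can be arbitrarily far from optimal; related Bayesian methods appear in [CHP96]. Weighted voting achieves bounds in terms of $d$ in [BPS09, HLM21], but the voters there change with the sequence of trials. Ryabko [Rya18] shows that mixtures of stochastic processes are nearly optimal for logarithmic loss. Fixed priority orders for finite classes are studied in [Zha26]. Priors that give substantial weight to all realizable samples correspond to pure differential privacy [FX15, AMSY24], which is a stronger requirement than a small mistake bound. We know of no earlier mistake bound for a fixed prior that is nearly linear in $d$.

Some of our tools are borrowed. The ranks and witnesses of Section 4 are a variant of those used for private learning by Moran and Yan [MY26], and are related to the irreducible classes of [GGKM21, Lyu25]. Signed measures with nonnegative small marginals come from the Sherali–Adams hierarchy [SA90]. The potential in Section 5 is modeled on the $p$-norm algorithms of [GLS01]. We prove the properties of these tools that we need.

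Section 2 describes the Bayesian algorithm, and Section 3 gives its apobayesian variant and the main theorems. Section 4 constructs the signed measure. Section 5 handles corrupted labels. Section 6 shows the limits of the analysis, Section 7 treats priors that model the instances, and Section 8 concludes.

## 2 A Bayesian Learning Algorithm

The instance space $\mathbf X$ is a finite set of size $N$, and the labels are $\pm1$. A *labeling* is a vector $c\in\{-1,1\}^{\mathbf X}$, and a *concept class* $H$ is a set of labelings.

A *sample* is a vector $S\in\{-1,0,1\}^{\mathbf X}$, where $S_x=0$ means that $x$ has no label. We write $|S|$ for the size of its support and $e_x$ for the unit vector at $x$. We write $T\subseteq S$ if $S$ agrees with $T$ on the support of $T$. Two samples contained in a common labeling have a union $S\cup T$. The set of labelings that contain $S$ is denoted $[S]$, and $S$ is *realizable* if $[S]$ meets $H$. For $A\subseteq\mathbf X$ we put $S^A=\prod_{x\in A}S_x$.

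The Littlestone dimension of a nonempty class is the largest depth of a complete binary tree, with instances at its internal nodes and the two labels on the edges below each node, all of whose root-to-leaf paths are realizable. The definition has the following immediate consequence [Lit88].

> **(L)** For every nonempty class $G$ and instance $x$, at least one of the two classes $\{h\in G:h_x=y\}$, $y=\pm1$, is empty or has smaller Littlestone dimension than $G$.

Throughout, $H$ has Littlestone dimension $d\ge1$.

The Bayesian model is specified by a prior $\pi$ over all labelings and a number $0<\eta\le1$. A labeling $c$ is drawn from $\pi$. In each trial the label of the instance $x$ equals $c_x$ with probability $(1+\eta)/2$, independently of other trials. The instances themselves carry no information about $c$. The symmetry condition of [LM96] has the same effect: when the two labels are equally likely, their model makes the instances uniform whatever the remaining parameters are.

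The model leads to the following algorithm, which we call *CB* for "conditional Bayesian."

**Algorithm** *CB*. The algorithm keeps a weight $W(c)$ for each labeling $c$.

**Initialization** $W(c)\leftarrow\pi(c)$.

**Prediction** On instance $x$, predict $1$ if $\sum_c W(c)c_x\ge0$, and $-1$ otherwise.

**Update** On receiving the label $y$, set $W(c)\leftarrow W(c)(1+\eta yc_x)$ for each $c$.

## 3 An Apobayesian Algorithm

Let *CA* be the algorithm obtained from *CB* by performing the update only after a mistake. The probabilistic model plays no further part. The theorems below hold for all sequences of trials that satisfy their hypotheses.

**Theorem 1** *For every $0<\eta\le1$ there is a prior for which CA makes fewer than $4d\log_2(8d)$ mistakes on every sequence of trials labeled by a member of $H$.*

**Theorem 2** *For every $0<\eta<1$ and $0<\epsilon\le1$ there is a prior with the following property. On every sequence of trials, and for every $k$, if some member of $H$ disagrees with the label in at most $k$ trials, then CA makes at most*
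$$(3+\epsilon)k+C\epsilon^{-4}d\log(2d/\epsilon)$$
*mistakes, where $C$ is an absolute constant. If no instance occurs with both labels, $3+\epsilon$ can be replaced by $2+\epsilon$.*

The coefficient 2 cannot be lowered in general by any deterministic algorithm. If two concepts differ on $2k+1$ instances, an adversary can contradict every prediction on those instances, and one of the concepts will have at most $k$ errors.

Both theorems rest on a structural result. For a real function $\mu$ on labelings, write $\mu[S]=\sum_{c\in[S]}\mu(c)$. We call $\mu$ a *pseudo-prior of degree $m$* if its values sum to 1 and $\mu[S]\ge0$ whenever $|S|\le m$. The individual values $\mu(c)$ may be negative. For each set $D$ of at most $m$ instances, the marginal $\mu_D$ is a true probability distribution on the labelings of $D$.

**Theorem 3** *For every $m\ge1$ there is a pseudo-prior $\mu$ of degree $m$ such that every realizable sample $S$ with $|S|\le m$ satisfies*
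$$\mu[S]\ge 1/B(m),\qquad\text{where } B(m)=2(2m+8d^2)^{2d}.$$

We prove Theorem 3 in the next section. The following lemma explains why negative weights do no harm.

**Lemma 4** *Let $g(S)=\sum_{A\ne\emptyset}g_AS^A$ be any multilinear polynomial without constant term, and let $0<\eta\le 1$. There is a prior for which CA behaves as follows. It keeps a sample $S$, initially $0$. Given $x$, it predicts $S_x$ if $S_x\ne0$. Otherwise it predicts $1$ exactly when $\partial_xg(S)\ge0$. After a mistake with label $y$, it replaces $S$ by $S+ye_x$. (When $\eta=1$ we assume that no instance occurs with both labels.)*

**Proof** For small $\alpha>0$, the formula
$$\pi(c)=2^{-N}\bigl(1+\alpha g(c/\eta)\bigr)$$
defines a probability distribution. The monomials $c^A$ are orthonormal under the uniform distribution. Hence, for every real vector $S$,
$$\sum_c\pi(c)\prod_{x}(1+\eta S_xc_x)=1+\alpha g(S).\tag{1}$$

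We show by induction over the trials that $S$ is a sample and that $W(c)$ is a positive multiple of $\pi(c)\prod_x(1+\eta S_xc_x)$.

Suppose first that $S_x=0$. Differentiating (1) shows that the vote $\sum_cW(c)c_x$ is a positive multiple of $\partial_xg(S)$. An update supplies the factor corresponding to $S_x=y$.

Now suppose that $S_x\ne0$, and let $S'=S-S_xe_x$. Since $c_x(1+\eta S_xc_x)=c_x+\eta S_x$, the vote is a positive multiple of
$$\eta S_x\bigl(1+\alpha g(S')\bigr)+\alpha\,\partial_xg(S')/\eta .$$
There are finitely many samples, so for small enough $\alpha$ this always has the sign of $S_x$. A mistake then has $y=-S_x$. The update turns the factor for $x$ into the constant $1-\eta^2$, which corresponds to $S_x=0$. ∎

We call a mistake an *insertion* if $S_x=0$ and a *deletion* otherwise. At an insertion $y\,\partial_xg(S)\le0$, so by multilinearity
$$g(S+ye_x)=g(S)+y\,\partial_xg(S)\le g(S).\tag{2}$$

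**Proof of Theorem 1** Let $m=\lceil4d\log_2(8d)\rceil$. Then $m\le17d^2$, and so
$$B(m)\le2(42d^2)^{2d}<(64d^2)^{2d}\le2^m .$$
Take $\mu$ from Theorem 3, and apply Lemma 4 to
$$g(S)=\sum_c\mu(c)\prod_x(1+S_xc_x)-1 .$$
On samples this equals $2^{|S|}\mu[S]-1$.

With noise-free data, $S$ is always realizable and every mistake is an insertion. By (2), $g(S)\le g(0)=0$ at all times. After $m$ mistakes we would have $|S|=m$ and $g(S)\ge2^m/B(m)-1>0$. So there are at most $m-1$ mistakes. ∎

The same construction bounds the *fractional clique dimension* of [AMSY24]. On a finite domain, this is the largest $m$ for which no distribution gives probability greater than $2^{-m}$ to every realizable sample of size at most $m$. The ratio $2^m/B(m)$ increases with $m$. So for every $m\ge4d\log_2(8d)$, equation (1) with $\eta=1$ and small $\alpha$ provides such a distribution. On finite domains the fractional clique dimension is therefore less than $4d\log_2(8d)$. A bound of this order is proved in [AMSY24] for the integral clique dimension, which is never larger.

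## 4 Constructing the Pseudo-prior

Let $\ell(T)$ be the Littlestone dimension of $H\cap[T]$, with $\ell(T)=-\infty$ when this class is empty. Put $w=2d+1$, and define the *rank* of a sample by
$$\rho(S)=\min\{\,2\ell(T)+|T|\;:\;T\subseteq S,\ |T|\le w\,\}.$$
A minimizing $T$ is called a *witness* for $S$. Labelings are samples, so they too have ranks and witnesses.

Ranks lie in $\{-\infty,0,1,\dots,2d\}$, and realizable samples have nonnegative rank. Enlarging a sample cannot increase its rank. A witness $T$ for $S$ satisfies $\rho(T)=\rho(S)$, because $\rho(S)\le\rho(T)\le2\ell(T)+|T|=\rho(S)$.

**Lemma 5** *If $\rho(S)\ge0$, there is a labeling $c\in[S]$ such that $\rho(S-c_xe_x)<\rho(S)$ for every $x$ outside the support of $S$.*

**Proof** Let $T$ be a witness for $S$. Since $\ell(T)\ge0$, we have $|T|\le\rho(S)\le2d$. Let $x$ be outside the support of $S$. By (L) there is a label $y$ with $\ell(T+ye_x)\le\ell(T)-1$. The sample $T+ye_x$ has size at most $w$, so
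$$\rho(S+ye_x)\le2(\ell(T)-1)+|T|+1=\rho(S)-1 .$$
Put $c_x=-y$. ∎

We call such a $c$ a *leader* of $S$. Every other labeling in $[S]$ has rank less than $\rho(S)$. In particular, if some labeling in $[S]$ has rank $\rho(S)$, it is the only leader of $S$.

**Lemma 6** *Let $c$ be a leader of $S$, and let $T\subseteq c$. Then $[S]\setminus[S\cup T]$ is a disjoint union of at most $|T|$ sets $[S_i]$, where $|S_i|\le|S|+|T|$ and $\rho(S_i)<\rho(S)$.*

**Proof** List the instances labeled by $T$ but not by $S$ as $x_1,x_2,\dots$. Let $S_i$ extend $S$ by agreeing with $c$ on $x_1,\dots,x_{i-1}$ and disagreeing with $c$ on $x_i$. These samples give the required partition, and Lemma 5 bounds their ranks. ∎

**Proof of Theorem 3** Put $q=2m+8d^2$, and fix a witness $T_c$ for each labeling $c$. We define an unnormalized measure $\chi$. Set $\chi(c)=0$ if $\rho(c)=-\infty$. Treat the remaining labelings in order of increasing rank, and choose $\chi(c)$ so that
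$$\chi[T_c]=q^{\rho(c)}.\tag{3}$$
This is possible because $c$ is the leader of $T_c$. All other members of $[T_c]$ have smaller rank and have already been given their values.

For $0\le j\le2d$, let $m_j=m+(2d-j)w$. We prove the following statement by induction on $j$.

> If $\rho(S)\le j$ and $|S|\le m_j$, then $0\le\chi[S]\le2q^j$. If in addition $S$ is realizable, then $\chi[S]\ge1$.

Let $j=0$. By (3), each labeling of rank 0 has $\chi(c)=1$. The set $[S]$ contains at most one such labeling, and its other members have rank $-\infty$. If $S$ is realizable, then $[S]$ contains a member of $H$, whose rank must be 0. This proves the statement for $j=0$.

Let $j\ge1$. Since $m_j\le m_{j-1}$, we may assume that $\rho(S)=j$. Let $c$ be a leader of $S$, and put $T=T_c$ and $U=S\cup T$. Note that $|S|+|T|\le m_{j-1}$. By Lemma 6,
$$\chi[S]=\chi[U]+\sum_i\chi[S_i].\tag{4}$$
The sum has at most $w$ terms, and the induction hypothesis applies to each $S_i$. There are two cases.

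Suppose that $\rho(c)<j$. Then $\rho(U)\le\rho(T)<j$, so the induction hypothesis applies to $U$ as well. Hence
$$0\le\chi[S]\le2(w+1)q^{j-1}\le2q^j.$$
If $S$ is realizable, so is one of the pieces in (4), and that piece contributes at least 1.

Suppose that $\rho(c)=j$. Then $c$ is also the leader of $T$, and $S\subseteq c$. Apply Lemma 6 with the roles of $S$ and $T$ exchanged. Together with (3), this gives
$$q^j=\chi[U]+\sum_i\chi[T_i].$$
Here the sum has at most $m_j$ terms, each lying in $[0,2q^{j-1}]$ by induction. Since $m_j\le m+4d^2-1$, we have $q-2m_j\ge2$. Therefore $2q^{j-1}\le\chi[U]\le q^j$. Substituting in (4) and using $2w\le q$, we get
$$1\le\chi[S]\le q^j+2wq^{j-1}\le2q^j .$$
This completes the induction.

For $j=2d$ the statement covers every sample of size at most $m$. Applied to the empty sample, it shows that the total mass of $\chi$ lies between $1$ and $2q^{2d}=B(m)$. Dividing $\chi$ by its total mass gives $\mu$. ∎

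For example, let $H$ consist of the labelings with exactly one positive instance, and let $N\ge5$. The construction gives each of them weight $q$, and gives the all-negative labeling weight $q^2-Nq$. This weight is negative for large $N$. Yet a sample of $b$ negative examples has mass $q^2-bq$, which does not involve $N$.

## 5 Corrupted Labels

When labels are corrupted, the recorded sample can grow beyond the degree of any pseudo-prior fixed in advance. We deal with this by keeping just one homogeneous part of the polynomial used in Section 3. Its value on a large sample is then an average of its values on small subsamples.

Put $\theta=\epsilon/100$. Choose an even integer $r\ge2$ and an integer $m$ such that
$$m\ge4r/\theta^3\qquad\text{and}\qquad B(m+1)\le e^{\theta r}.\tag{5}$$
We can take $r$ to be the least even integer above $C_0\theta^{-1}d\ln(2d/\theta)$, for a large absolute constant $C_0$, and $m=\lceil4r/\theta^3\rceil$. Thus $m=O(\epsilon^{-4}d\log(2d/\epsilon))$.

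Let $\mu$ be the pseudo-prior of degree $m+1$ from Theorem 3. We use the prior that Lemma 4 provides for
$$g(S)=\sum_{|A|=r}\hat\mu(A)S^A,\qquad\text{where }\hat\mu(A)=\sum_c\mu(c)c^A .$$

For $z\in\{-1,1\}^m$, let $\bar z$ be the mean of its coordinates, and let $K_j(z)$ be the mean of $z^A$ over all sets $A$ of $j$ coordinates. (These are normalized Krawtchouk polynomials.) Put
$$\tau=(2\theta)^r,\qquad P(z)=K_r(z)+2\tau .$$

**Lemma 7** *For every $z\in\{-1,1\}^m$,*
$$P(z)\ge\tau,\qquad P(z)\ge\bigl((1-\theta)|\bar z|\bigr)^r,\qquad P(z)\ge(1-\theta)\,|K_{r-1}(z)|^{r/(r-1)} .$$

**Proof** Since $r$ is even, we may assume that $\bar z\ge0$. We have $K_0=1$ and $K_1=\bar z$. Multiplying $z^A$ by a random coordinate either enlarges $A$ or shrinks it, so
$$\bar zK_j=(1-j/m)K_{j+1}+(j/m)K_{j-1}.$$
For $j\le r$ we have $j/m\le\theta^3/4$, by (5).

Suppose that $\bar z\ge\theta$. We claim that $R_j=K_j/K_{j-1}$ lies in $[(1-\theta)\bar z,\bar z]$ for $1\le j\le r$. This holds for $j=1$, and the recurrence gives
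$$R_{j+1}=\frac{\bar z-(j/m)/R_j}{1-j/m}.$$
The upper bound follows from $1/R_j\ge1\ge\bar z$. The lower bound follows from $(j/m)/R_j\le\theta^3/(2\bar z)\le\theta\bar z$. The claim implies that $K_r\ge((1-\theta)\bar z)^r$, that $0<K_{r-1}\le\bar z^{r-1}$, and that $K_r\ge(1-\theta)\bar zK_{r-1}$. All three inequalities follow.

Suppose that $\bar z<\theta$. Then $|K_j|\le(2\theta)^j$ for $j\le r$, by induction, since
$$(1-j/m)|K_{j+1}|\le\theta(2\theta)^j+\tfrac14\theta^2(2\theta)^{j-1}=\tfrac9{16}(2\theta)^{j+1}.$$
Hence $P\ge\tau$, and $\tau$ is at least as large as both $\bar z^r$ and $|K_{r-1}|^{r/(r-1)}$. ∎

Let $S$ be a sample of size $n\ge m$. Choose a uniformly random set $D$ of $m$ instances in its support. Draw a labeling $c$ of $D$ from $\mu_D$, and put $z=(c_xS_x)_{x\in D}$. A random $r$-subset of $D$ is a random $r$-subset of the support, so
$$G(S):=g(S)\Big/\binom nr+2\tau=\mathbb E\,P(z).$$
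Define $v(S)=G(S)^{1/r}$ and the potential $\Phi(S)=n\,v(S)$. Since $\tau\le P\le2$, we have $2\theta\le v(S)\le2$.

**Lemma 8** *Let $|S|=n\ge m$, and let $S'=S+ye_x$, where $S_x=0$.*

*(a) If $g(S')\le g(S)$, then $\Phi(S')\le\Phi(S)+4\theta$.*

*(b) In every case, $\Phi(S)\le\Phi(S')+1+5\theta$.*

*(c) If $h\in H$ disagrees with $S$ on exactly $k'$ instances of its support, then $\Phi(S)\ge n-2k'-2\theta n$.*

**Proof** Write $G,v$ for the values at $S$ and $G',v'$ for those at $S'$. Put $p=r/(n+1)$, so that $\binom nr=(1-p)\binom{n+1}r$.

(a) The hypothesis gives $G'\le(1-p)G+2p\tau$. By concavity of $t^{1/r}$ and the bound $G\ge\tau$,
$$v'\le v+\frac{G^{1/r-1}}r(G'-G)\le v+\frac{-v+2\tau^{1/r}}{n+1}.$$
Multiplying by $n+1$ gives (a).

(b) Separating the sets $A$ that contain $x$ from those that do not, we get
$$G'=(1-p)G+p(\Delta+2\tau).$$
Here $\Delta$ is the mean of $y\,\hat\mu(A\cup\{x\})S^A$ over the $(r-1)$-subsets $A$ of the support of $S$.

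Since $\mu$ has degree $m+1$, we may draw $c$ from $\mu_{D\cup\{x\}}$. This leaves the distribution of $z$ unchanged, and $\Delta=\mathbb E[yc_xK_{r-1}(z)]$. By Jensen's inequality and Lemma 7,
$$|\Delta|\le\Bigl(\frac G{1-\theta}\Bigr)^{(r-1)/r}\le\frac G{(1-\theta)v}.$$
Thus $G'\ge(1-u)G$, where
$$u=p\Bigl(1+\frac1{(1-\theta)v}\Bigr)\le\frac{\theta^3}4\cdot\frac2\theta\le\theta .$$
Using $(1-u)^{1/r}\ge1-u/(r(1-u))$, we obtain
$$(n+1)v'\ge(n+1)v-\frac v{1-\theta}-\frac1{(1-\theta)^2}.$$
Consequently
$$\Phi(S)-\Phi(S')\le\frac{\theta v}{1-\theta}+\frac1{(1-\theta)^2}\le1+5\theta .$$

(c) Given $D$, the labeling $c$ agrees with $h$ on $D$ with probability at least $1/B(m+1)\ge e^{-\theta r}$. When it does, $\bar z$ equals the mean $a_D$ of $h_xS_x$ over $D$. Also $\mathbb E\,a_D=1-2k'/n$. Since $P$ is positive, Lemma 7 and Jensen's inequality give
$$G\ge e^{-\theta r}(1-\theta)^r\,\mathbb E|a_D|^r\ge(1-2\theta)^r\,|1-2k'/n|^r .$$
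Hence $\Phi(S)\ge(1-2\theta)|n-2k'|\ge n-2k'-2\theta n$. ∎

**Proof of Theorem 2** It suffices to consider a finite sequence of trials. Let $h\in H$ disagree with the label in at most $k$ of them. Let $S$ be the final sample, let $n=|S|$, and let $b$ be the number of deletions. There are $n+b$ insertions, so the number of mistakes is $M=n+2b$.

Pair each deletion with the insertion that it undoes. The two trials have the same instance and opposite labels, so $h$ is wrong in exactly one of them. The unpaired insertions make up $S$. If $h$ is wrong on $k'$ of these, then
$$k'+b\le k.$$

If $n\le m$, then $M\le m+2k$, and we are done. Otherwise, consider the last moment at which the sample had size $m$. The potential was then at most $2m$, and all later samples are larger. By (2) and Lemma 8(a), each later insertion raises the potential by at most $4\theta$. By Lemma 8(b), each later deletion raises it by at most $1+5\theta$. Comparing with Lemma 8(c), we find
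$$n-2k'-2\theta n\le2m+4\theta(n+b)+(1+5\theta)b .$$
Rearranging gives
$$(1-6\theta)M\le2m+2k'+3b\le2m+2k+b .$$
We always have $b\le k$, and $b=0$ if no instance occurs with both labels. Since $\theta=\epsilon/100$, both bounds follow. ∎

## 6 Limits of the Analysis

The analysis in [LM96] tracks the relative entropy between a target distribution and the current posterior. For Weighted Majority, that method gives bounds of the form $\mathrm{KL}(\tilde\pi\|\pi)/\delta^2$, where $\tilde\pi$ votes for every correct label with margin $\delta$. We show that no such bound can yield Theorem 1. We also show that the exponent in Theorem 3 has the right order. The example is the class of lines, whose hardness for pure differential privacy is due to Feldman and Xiao [FX15].

Let $s\ge11$ be prime. Let $\mathbf X$ be the projective plane of order $s$, so that $N=s^2+s+1$. Let $H_s$ contain, for each line, the labeling that is positive exactly on that line. Its Littlestone dimension is at most 2, since a learner can predict $-1$ on new points until it has seen two positive ones.

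**Lemma 9** *Let $\pi$ be any probability distribution on the labelings of the plane.*

*(a) Let $0<\delta\le1$. For each $h\in H_s$, let $\tilde\pi_h$ be a distribution with $h_x\mathbb E_{\tilde\pi_h}c_x\ge\delta$ for all $x$. Then $\mathrm{KL}(\tilde\pi_h\|\pi)\ge\frac18\delta^2\ln s$ for some $h$.*

*(b) Let $t=\lceil4\log_2s\rceil$. Some realizable sample $S$ with $|S|\le2t$ has $\pi[S]\le2/s$.*

**Proof** For a labeling $c$ and a line, let $Z$ be the mean of $c$ on the line minus its mean on the whole plane. Then $|Z|\le2$. Two distinct random points of a random line form a uniformly random pair. So, for fixed $c$ and a random line, $Z$ has the same first two moments as in sampling $s+1$ points without replacement. In particular, $\mathbb EZ=0$ and $\mathbb EZ^2\le1/(s+1)$.

(a) Under $\tilde\pi_h$, the value of $Z$ for the line $h$ has mean at least $2\delta s^2/N\ge\delta$. The variational formula for relative entropy therefore gives
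$$\mathrm{KL}(\tilde\pi_h\|\pi)\ge\lambda\delta-\ln\mathbb E_\pi e^{\lambda Z}\qquad(\lambda>0).$$
Average over $h$, using Jensen's inequality and $e^u\le1+u+u^2e^{|u|}/2$. The average relative entropy is at least $\lambda\delta-\lambda^2e^{2\lambda}/(2s)$. For $\lambda=\frac14\delta\ln s$ this is at least $\lambda\delta/2$.

(b) Choose a random line. Choose $t$ independent points on it and label them $1$, and choose $t$ independent points off it and label them $-1$. Fix $c$.

If $c$ is positive on at least a quarter of the plane, it is negative on a fraction at most $3N/(4s^2)\le5/6$ of the points off the line. Otherwise, Chebyshev's inequality shows that $c$ is positive on more than $5/6$ of the line with probability at most $1/s$. In either case $c$ agrees with the sample with probability at most $(5/6)^t+1/s\le2/s$. Averaging over $c\sim\pi$ proves (b). ∎

Part (a) shows that the relative entropy bound grows without limit on classes of dimension at most 2, whatever the prior. Part (b) shows that Theorem 3 is false for true priors: take $m=2t$ and let $s$ grow. It also limits what pseudo-priors can do.

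**Theorem 10** *Suppose that $d\ge1$, $m\ge2000$ and $m\ge8d\log_2m$. There is a class of Littlestone dimension at most $2d$ on a finite domain for which every pseudo-prior of degree $m$ gives mass at most $(8/\sqrt m)^d$ to some realizable sample of size at most $m$.*

**Proof** Choose a prime $s$ between $\sqrt m/4$ and $\sqrt m/2$. Take $d$ disjoint planes of order $s$, and let a concept consist of one line in each. Each plane has at most $m/2$ points, and $2td\le m/2$.

We build the sample one plane at a time, stopping if its mass becomes zero. The sample built so far and the whole next plane together involve at most $m$ instances. Conditioning on that sample therefore gives a true distribution on the next plane. By Lemma 9(b), we can add at most $2t$ examples, keeping the sample realizable, so that its mass is multiplied by at most $2/s\le8/\sqrt m$. ∎

In particular, $B(m)$ cannot be replaced by $(m/d)^{O(d)}$ when $m$ is of order $d\log d$. This rules out one way of removing the logarithm from Theorem 1. It is not a lower bound on the number of mistakes.

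## 7 Priors That Model the Instances

We now drop the requirement that instances carry no information. A general model is a prior over probability distributions $\vartheta$ on $\mathbf X\times\{-1,1\}$, with trials drawn independently from $\vartheta$. Its apobayesian algorithm predicts the label that is more probable given the instance and the earlier mistakes. Ties go to $1$.

In this section we assume that no instance occurs with both labels, and $S$ is the sample formed by the mistakes. We say that an algorithm *follows* a real function $\Psi$ on samples if, whenever $S_x=0$, it predicts the label $y$ that maximizes $\Psi(S+ye_x)$, again with ties going to $1$.

**Theorem 11** *On such sequences, every apobayesian algorithm follows some function. Conversely, every function $\Psi$ is followed by an apobayesian algorithm that predicts $S_x$ whenever $S_x\ne0$. In particular, some apobayesian algorithm makes at most $d$ mistakes on every sequence labeled by a member of $H$.*

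**Proof** Write $\vartheta^S=\prod_{x:S_x\ne0}\vartheta(x,S_x)$. An apobayesian algorithm follows the function $S\mapsto\mathbb E\,\vartheta^S$, where the expectation is over its prior.

For the converse, we first show that the monomials $\vartheta^S$ with $S\ne0$ are linearly independent on the simplex. A linear combination that vanishes there has the form $(\sum_{x,y}\vartheta(x,y)-1)Q$ for a polynomial $Q$. The combination has degree at most 1 in each variable, so $Q$ is constant. It has no constant term, so $Q=0$.

It follows that there is a polynomial $\varphi$ with $\int\varphi\,\vartheta^S=\Psi(S)$ for all $S\ne0$, where the integral is with respect to the uniform distribution on the simplex. Take the prior with density proportional to $1+\alpha\varphi$, for small $\alpha>0$.

The uniform integral of a monomial is the product of the factorials of its exponents, times a factor that depends only on its total degree. If $S_x=0$, the uniform term therefore gives the two labels equal weight, and $\Psi$ decides the prediction. If $S_x\ne0$, the uniform term favors $S_x$ by two to one, and this decides the prediction when $\alpha$ is small.

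Finally, let $\Psi(S)$ be the Littlestone dimension of $H\cap[S]$, or $-1$ if this class is empty. By (L), each mistake lowers $\Psi$ by at least 1. It starts at $d$ and stays nonnegative on noise-free data. ∎

Thus the mistake-driven form of Littlestone's Standard Optimal Algorithm is apobayesian. The prior achieves this by encoding the algorithm in its beliefs about which instances will appear. Conditional models lack this freedom, because their weight for a sample must be the sum of their weights for its two extensions to any new instance. Theorems 1 and 2 show that this constraint costs at most a logarithmic factor.

## 8 Conclusion

On finite instance spaces with two labels, choosing a prior and forgetting correct trials is a nearly universal way to design on-line learners. The guarantee extends to classes on which the relative entropy analysis gives no bound in terms of the Littlestone dimension. The priors that achieve it are close to uniform, and all their knowledge of the class lies in small departures from uniformity.

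The proof also gives forgetting a definite role. Suppose that we run *CB* with $\eta=1$ on at most $T$ noise-free trials, using the construction of Theorem 1 with degree $T$. Let $S$ record all examples seen. Each mistake at least halves $\mu[S]$, and no trial increases it, so there are at most $\log_2B(T)=O(d\log(T+d))$ mistakes. Forgetting replaces the number of trials in this bound by the number of mistakes.

Several questions remain. We do not know whether conditional priors can achieve $O(d)$ mistakes, or whether *CB* itself can achieve a nearly linear bound with no limit on the number of trials. Our conversion from pseudo-priors to priors uses the finiteness of the instance space. It would also be valuable to find classes for which the predictions can be computed quickly, as they can for the algorithm of [LM96].

## References

[AMSY24] N. Alon, S. Moran, H. Schefler, and A. Yehudayoff. A unified characterization of private learnability via graph theory. In *Proc. Conference on Learning Theory*, 2024. arXiv:2304.03996.

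[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. Conference on Learning Theory*, 2009.

[CHP96] N. Cesa-Bianchi, D. P. Helmbold, and S. Panizza. On Bayes methods for on-line Boolean prediction. In *Proc. Ninth Annual Conference on Computational Learning Theory*, pages 314–324, 1996.

[FHMM23] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Proc. Conference on Learning Theory*, 2023. arXiv:2302.13849.

[FX15] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 44:1740–1764, 2015.

[GGKM21] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *Proc. ACM Symposium on Theory of Computing*, 2021.

[GLS01] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.

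[HLM21] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. arXiv:2102.01646, 2021.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LM96] N. Littlestone and C. Mesterharm. An apobayesian relative of Winnow. In *Advances in Neural Information Processing Systems 9*, pages 204–210, 1996.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[Lyu25] X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076, 2025.

[MY26] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[Rya18] D. Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.

[SA90] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

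[Zha26] G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.
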